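\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\bc}{\mathbf c}
\newcommand{\bi}{\mathbf i}
\newcommand{\nit}{n_{\mathrm{it}}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark*}{Remark}

\begin{document}
\title{Beyond Wedge Sampling: The Computational Threshold of\\ Tensor Completion in Stratified Observation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
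Efficient completion of a noisy low-rank tensor of order $k$ and side $n$ appears to need $n^{k/2}$ uniform entries, yet $\tilde O(n)$ wedges suffice. We determine how the computational barrier depends on the observation model. We consider all models in which the indices are split into strata of arbitrary sizes, and single entries or overlapping pairs of entries are drawn from the strata at arbitrary rates. To each model we attach an explicit max--min quantity $N_*$. With polylogarithmically many strata, one polynomial-time algorithm completes incoherent, well-conditioned tensors of fixed rank from $\tilde O(N_*)$ samples. Under the noisy XOR conjecture, no polynomial-time algorithm beats the zero estimator with $N_*n^{-\epsilon}$ samples. For rank-one sign tensors, the same formula covers every sampling motif of bounded size. We draw two main consequences. First, the gap can vanish without any design: for independent entries with Zipf marginals of exponent $\alpha\in[0,1]$, the threshold is $n^{\max\{1,\min\{k/2,k(1-\alpha)\}\}}$. Second, after $b$ freely chosen entries, the number of uniform entries still needed is $n\min\{\sqrt n,n/b\}^{k-2}$. In particular, $\sqrt n$ chosen entries do not lower the exponent, wherever they are placed.
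\end{abstract}

\section{Introduction}

A tensor of order $k\ge3$, side length $n$ and fixed rank has $O(n)$ parameters. Tensor completion asks for an estimate of such a tensor from noisy observations of a few entries. If running time is ignored, $\tilde O(n)$ uniform entries are enough \cite{GPY}. If it is not, the answer depends on how the entries are sampled. This paper computes that dependence.

\paragraph{Polynomial-time methods}
Under uniform sampling, sum-of-squares and spectral methods succeed with $\tilde O(n^{k/2})$ entries \cite{BM,MS,XYZ}. The spectral methods estimate the Gram matrix of an unfolding and project the data onto its leading eigenvectors.

\paragraph{Statistical-to-computational gap}
Barak and Moitra \cite{BM} linked the exponent $k/2$ to random constraint satisfaction. A noisy entry of a rank-one sign tensor is a noisy $k$-XOR equation, and systems of $n^{k/2-\epsilon}$ random equations are conjectured to be intractable. Feldman, Perkins and Vempala \cite{FPV} proved statistical query lower bounds at this scale. For general planted problems with uniformly placed constraints, they showed that the exponent is set by the shortest biased parity. Bresler and Harbuzova \cite{BH} gave reductions between XOR problems of different orders and densities.

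\paragraph{Other sampling schemes and related settings}
Luo, Ma, Stephan and Zhu \cite{LMSZ} sample \emph{wedges}, which are pairs of entries that differ in one index. They show that $\tilde O(n)$ wedges and $\tilde O(n)$ uniform entries suffice in polynomial time, and they conclude that the gap depends on the observation model. Schemes that read whole fibers \cite{Zhang} or query adaptively \cite{KS} also reach nearly linear sample size. So does uniform sampling with side information, given as a correlated vector in each mode \cite{YX} or, for $k=3$, as the subspace of one mode \cite{LN}. Warm starts for tensor PCA appear in \cite{MR}, and degree-one queries are used to start XOR decoding in \cite{KC}. These works give sufficient conditions in particular models. They do not say what the threshold of a given model is, or how little non-uniformity is enough to move it.

\subsection{Our approach}

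We study \emph{stratified motif models}. Each mode is partitioned into strata. An observation is a small pattern of entries, called a motif, whose indices are drawn uniformly from prescribed strata. Different motifs may be sampled at very different rates. The class contains uniform sampling, wedge sampling, dense subtensors with attached fibers, and their mixtures. Up to logarithmic factors it also contains independent sampling with heavy-tailed marginals.

\paragraph{A square-root head start}
Suppose a fraction $q_c$ of the $n_c$ factor rows in each stratum $c$ is known. Take $m$ entries drawn from strata $c_1,\dots,c_k$. About $m\,q_{c_2}\cdots q_{c_k}$ of them have their last $k-1$ indices known, and these carry direct information about stratum $c_1$. Our knowledge of $c_1$ should therefore grow when
\begin{equation}\label{eq:grow}
 m\,q_{c_2}\cdots q_{c_k}\gg n_{c_1}q_{c_1}.
\end{equation}
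This is the peeling rule of erasure decoding \cite{LMSS}, and from $q=0$ it never starts. We prove that polynomial-time algorithms achieve exactly what peeling achieves when it is started from
\[
 q_c=n_c^{-1/2},
\]
provided the rule is also applied to products of entries within a motif. For uniform sampling, \eqref{eq:grow} then reads $m\gg n^{k/2}$. The product of the two entries of a wedge acts as an entry of order two, and \eqref{eq:grow} reads $m\gg n$. In general, let $N_*$ be the budget above which this process cannot get stuck. It is defined in \eqref{eq:Nstar}.

\begin{theorem}[Computational threshold, informal]
Fix the order, rank, incoherence, condition number and noise level. Consider any model with polylogarithmically many strata whose motifs have one or two entries. Then $\tilde O(N_*)$ samples suffice for completion in polynomial time. Under the noisy XOR conjecture, $N_*n^{-\epsilon}$ samples do not, already at rank one and constant noise. For rank-one sign tensors both statements hold for all motifs of bounded size.
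\end{theorem}

Table~\ref{tab} lists some values of $N_*$. The first two rows are the known cases. To our knowledge the other thresholds are new.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Observation model & Polynomial-time threshold\\
\midrule
Uniform entries \cite{BM,MS} & $n^{k/2}$\\
Wedges in every mode \cite{LMSZ} & $n$\\
Pairs of entries sharing $j<k$ randomly chosen modes & $n^{\min\{k/2,\,k-j\}}$\\
Independent entries, Zipf marginals $p_i\propto i^{-\alpha}$ & $n^{\max\{1,\,\min\{k/2,\,k(1-\alpha)\}\}}$\\
Independent entries, general marginals & formula \eqref{eq:Np}\\
Uniform entries, after $n^{1-\epsilon}$ random wedges & $n^{k/2}$\\
Uniform entries, after $b$ optimally chosen entries & $n\min\{\sqrt n,\,n/b\}^{k-2}$\\
\bottomrule
\end{tabular}
\caption{Thresholds derived in Section~\ref{sec:cons}.}\label{tab}
\end{table}

\subsection{Technical overview}

\begin{itemize}
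\item \textbf{Computing with very weak estimates.} Most rows of a stratum may receive no useful observation at all. We represent partial knowledge by an almost unbiased estimate of the factor with variance of order $1/q_c$. A single Gram matrix bound (Lemma~\ref{lem:gram}) shows that such an estimate can be improved whenever \eqref{eq:grow} holds. The same bound lets us re-whiten the estimate at every step, so the condition number does not compound.
\item \textbf{Simulating a stuck model.} If peeling is stuck, the reduction reveals a random set of indices, grown until no equation has exactly one hidden index. The inequalities that say peeling is stuck, together with $q_c\ge n_c^{-1/2}$, put every remaining family of equations below its own square-root threshold. We then write each hidden sign as a monomial in the secret of one standard XOR instance, with a degree matched to the size of its stratum.
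\end{itemize}

\paragraph{Organization of the paper}
Section~\ref{sec:prelim} states the assumptions on the tensor, and Section~\ref{sec:model} defines the models and $N_*$. Sections~\ref{sec:alg} and~\ref{sec:hard} give the upper and lower bounds. Section~\ref{sec:cons} evaluates the threshold in examples. The appendices contain the proofs.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Tensor notation}
The order $k\ge3$ is fixed. Each mode has its own copy of $[n]$, partitioned into \emph{strata}. Stratum $c$ has index set $V_c$ and size $n_c\ge2$. A \emph{block} $\bc=(c_1,\dots,c_k)$ is a product of one stratum from each mode. For a function on $V_c$, the symbol $\E$ denotes the uniform average, and $\|\cdot\|_\infty$ is the largest Euclidean norm of a value. For matrices, $\|\cdot\|$ is the operator norm. The notation $\tilde O$ hides powers of $\log n$.

\begin{definition}[Regular tensor]\label{def:reg}
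A tensor $T$ is \emph{$(r,\mu,\kappa)$-regular} for the given strata if
\[
 T_{i_1\dots i_k}=\langle\cG,\ \phi_1(i_1)\otimes\dots\otimes\phi_k(i_k)\rangle,\qquad \phi_j(i)\in\R^r,
\]
where the $r$ singular values of each unfolding of $\cG$ lie in $[1/\kappa,1]$, all $\|\phi_j(i)\|^2\le\mu r$, and every stratum $c$ of every mode $j$ satisfies
\begin{equation}\label{eq:rep}
 \tfrac12I\preceq\Sigma_c:=\frac1{n_c}\sum_{i\in V_c}\phi_j(i)\phi_j(i)^\top\preceq2I .
\end{equation}
A \emph{sign tensor} is the case $r=1$, $\cG=1$, $\phi_j(i)\in\{\pm1\}$.
\end{definition}

Let $\phi_j(i)$ be $\sqrt n$ times row $i$ of the left singular matrix of the $j$th unfolding. After scaling $T$, the first two conditions are then the usual bounds on condition number and incoherence. Condition \eqref{eq:rep} says that no stratum misses a direction of the factor. If the indices are assigned to strata at random, it fails for stratum $c$ with probability at most $2re^{-n_c/(8\mu r)}$, by the matrix Chernoff bound without replacement \cite[Theorem 2.2]{TroppH}. So at fixed $r,\mu$ it holds with high probability once all strata have size at least $\log^2n$. Sign tensors are regular for all strata.

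\section{Stratified motif sampling}\label{sec:model}

Fix an integer $s\ge1$. A \emph{motif} $H$ is a nonempty set of at most $s$ \emph{cells}. A cell is a $k$-tuple of \emph{slots}, one for each mode, and different cells may share slots. Each slot $v$ is assigned a stratum $c(v)$ of its mode. We write $n_v,V_v,q_v$ for $n_{c(v)},V_{c(v)},q_{c(v)}$, and similarly for other objects attached to strata.

One observation of $H$ draws independent uniform indices $i_v\in V_v$, one for each slot. It reveals these indices and, for each cell $e=(v_1,\dots,v_k)$, the value
\[
 y_e=T_{i_{v_1}\dots i_{v_k}}+\xi_e .
\]
Given the indices, all noise variables are independent, centered and bounded by $\sigma\ge1$. In particular, an entry observed twice receives fresh noise. A uniform entry is a motif with one cell. A wedge is a motif with two cells that share $k-1$ slots.

\begin{definition}[Model]
A \emph{model} is a family of motifs with weights $\pi_H>0$. At \emph{budget} $N$ we receive $\mathrm{Poisson}(N\pi_H)$ independent observations of each $H$. We write $L$ for the total number of strata and motifs.
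\end{definition}

If the weights sum to one, $N$ is the expected sample size. For a set $E\subseteq H$ of cells, let $\partial E$ be the set of slots that lie in an odd number of cells of $E$. A \emph{word} is a pair $w=(H,E)$ with $\partial E\ne\emptyset$, and we put $\partial w=\partial E$ and $\pi_w=\pi_H$. In each mode, the number of slots of $\partial E$ has the parity of $|E|$. Hence $2\le|\partial w|\le ks$.

A \emph{profile} is a vector $q$ with $n_c^{-1/2}\le q_c\le1$ for every stratum. A stratum is \emph{open} if $q_c<1$ and \emph{closed} otherwise. With $\min\emptyset=\infty$, define
\begin{equation}\label{eq:Phi}
 \Phi(q)=\min_{w}\ \min_{v\in\partial w:\ q_v<1}\ \frac{n_vq_v}{\pi_w\prod_{u\in\partial w\setminus\{v\}}q_u}.
\end{equation}
This is the least budget at which rule \eqref{eq:grow} makes progress from $q$. The threshold of a block is
\begin{equation}\label{eq:Nstar}
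 N_*(\bc)=\sup\{\Phi(q):\ \text{some stratum of $\bc$ is open in }q\}.
\end{equation}
For each choice of the open strata, this is a linear program in the variables $\log q_c$.

\section{Spectral method with propagation}\label{sec:alg}

Algorithm~\ref{alg} maintains a profile $q$. Each stratum is either \emph{blank} or carries a function $g_c:V_c\to\R^r$ that estimates its factor. The algorithm makes at most $\nit=L\lceil\log_2n\rceil$ iterations, because each one doubles some $q_c<1$ or raises it to $1$. The spectral step and the final projection follow \cite{MS,XYZ,LMSZ}, except that the labels are first contracted against the estimates already available.

\begin{algorithm}[h]
\caption{Completion in a stratified motif model}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} the model, observations at budget $N$, rank $r$, parameters $\Lambda$ and $B$, a block $\bc$.
\State Set $q_c=n_c^{-1/2}$ and mark $c$ blank, for every stratum $c$.
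\While{$\Lambda\,\Phi(q)\le N$}
\State Let $w=(H,E)$ and $v$ attain \eqref{eq:Phi}. Let $U=\{v\}\cup\{u\in\partial w:c(u)\text{ is blank}\}$.
\State Take two unused batches of $m=\lfloor N\pi_H/(4\nit)\rfloor$ observations of $H$. For each observation put
\[\textstyle W=\big(\prod_{e\in E}y_e\big)\bigotimes_{u\in\partial w\setminus U}g_u(i_u).\]
\If{$|U|\ge2$} \Comment{spectral step}
\State Reset $v$ to a slot of $U$ with the smallest $n_v$.
\State From the first batch form $X=m^{-1}\big(\prod_{u\in U}n_u\big)^{1/2}\sum e_{i_v}\big(e_{(i_u:\,u\in U\setminus\{v\})}\otimes W\big)^\top$.
\State Form $X'$ likewise from the second batch, and let $\hat\Gamma=(XX'^\top+X'X^\top)/2$.
\State Let the rows of $\hat F$ be the top $r$ unit eigenvectors of $\hat\Gamma$.
\State Let $g_v(i)$ be the projection of $\sqrt{n_v}\hat Fe_i$ onto the ball of radius $B$. Set $q_v=1$.
\Else \Comment{propagation step}
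\State From the first batch form $X=m^{-1}\sqrt{n_v}\sum We_{i_v}^\top$. Form $X'$ and $\hat\Gamma$ as above.
\State Let $\Theta$ have rows $\hat\lambda^{-1/2}\hat z^\top$, for the top $r$ unit eigenpairs $(\hat\lambda,\hat z)$ of $\hat\Gamma$.
\State Set $g_v(i)=\sqrt{n_v}\,\Theta Xe_i$ and $q_v=\min\{1,2q_v\}$.
\EndIf
\State Mark $c(v)$ as not blank.
\EndWhile
\State \textbf{Denoising:} let $\hat\cG$ be the average of $y\bigotimes_jg_{c_j}(i_j)$ over $\lceil\Lambda\rceil$ fresh uniform entries of $\bc$.
\State \textbf{Output:} $\hat T_{i_1\dots i_k}=\langle\hat\cG,\bigotimes_jg_{c_j}(i_j)\rangle$ on $\bc$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Completion above the threshold]\label{thm:up}
Let $T$ be $(r,\mu,\kappa)$-regular, and suppose that $s\le2$ or that $T$ is a sign tensor. Let $0<\varepsilon\le1$, let $B$ be as in Lemma~\ref{lem:word}, and put
\[
 \Lambda=\sigma^{2s}\,(2\mu r\kappa L\log n/\varepsilon)^{C}
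\]
for a sufficiently large $C=C(k,s)$. If $N\ge\Lambda N_*(\bc)$, then with probability at least $1-n^{-10}$ Algorithm~\ref{alg} returns $\hat T$ with
\[
 \frac1{n_{c_1}\cdots n_{c_k}}\sum_{\bi\in\bc}(\hat T_\bi-T_\bi)^2\le\varepsilon^2 .
\]
The running time is polynomial in $n$, $L$ and the number of observations.
\end{theorem}

The proof is in Appendix~\ref{app:up}. The theorem puts no restriction on the weights or on the relative sizes of the strata. As in \cite{LMSZ}, denoising uses a few additional uniform entries. They can be set aside from the data whenever the model samples the block often enough.

\section{Computational lower bound}\label{sec:hard}

The lower bound rests on the standard assumption behind the $n^{k/2}$ barrier; see \cite{BM,FPV,BH}. It concerns equations over $\mathbb F_2$ with constant arity and constant noise. For $\chi\in\{\pm1\}^d$ and a set or tuple $S$, write $\chi^S=\prod_{a\in S}\chi_a$.

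\begin{conjecture}[Noisy XOR]\label{conj}
Fix $K\ge3$ and $\gamma>0$. Draw $\lfloor d^{K/2-\gamma}\rfloor$ independent uniform $K$-subsets $S\subseteq[d]$, each with a label in $\{\pm1\}$. In the planted case, $\chi\in\{\pm1\}^d$ is uniform and the labels are conditionally independent with means $\chi^S/2$. In the null case they are independent fair signs. Then every family of polynomial-size circuits distinguishes the two cases with advantage $o(1)$.
\end{conjecture}

In the hard instance $T$ is a uniformly random sign tensor. Each observed value lies in $\{\pm8s\}$ and has mean equal to the corresponding entry. Thus $\sigma=8s+1$ is a constant.

\begin{theorem}[Hardness below the threshold]\label{thm:low}
Assume Conjecture~\ref{conj}, and fix $k$, $s$ and $\epsilon>0$. Consider a sequence of models with $L\le n^{o(1)}$ and $N\sum_H\pi_H\le n^{O(1)}$. Let $q$ be a profile with
\[
 N\le n^{-\epsilon}\Phi(q).
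\]
Let $\cB$ be a nonempty union of blocks, each of which has an open stratum of size at least $n^\epsilon$. On the hard instance, every polynomial-time estimator satisfies
\[
 \frac1{|\cB|}\sum_{\bi\in\cB}(\hat T_\bi-T_\bi)^2\ge1-o(1)\qquad\text{with probability }1-o(1).
\]
This remains true if the estimator is also given the signs on all closed strata and $n^{o(1)}$ noisy uniform entries of $\cB$.
\end{theorem}

The proof is in Appendix~\ref{app:low}. The zero estimator has error exactly $1$. Taking $q$ nearly optimal in \eqref{eq:Nstar}, we see that a block with polynomially large strata cannot be estimated at budget $n^{-\epsilon}N_*(\bc)$, for any $\epsilon>0$. So Theorems~\ref{thm:up} and~\ref{thm:low} locate the threshold up to a factor $n^{o(1)}$.

\begin{remark*}[Gaussian noise]
With polynomially many observations, Theorem~\ref{thm:up} applies to $N(0,\sigma_0^2)$ noise with $\sigma=1+O(\sigma_0\sqrt{\log n})$, since conditioning on $|\xi|\le\sigma$ keeps the noise centered. Theorem~\ref{thm:low} holds for $\sigma_0=\log n$. Indeed, the density of $N(\pm1,\sigma_0^2)$ is $\varphi(z)(1\pm\tanh(z/\sigma_0^2))$ for an even density $\varphi$. Replace each value $y\in\{\pm8s\}$ by a draw from $\varphi(z)\big(1+y\tanh(z/\sigma_0^2)\mathbf 1\{|z|\le\sigma_0^2/(8s)\}\big)$. This produces Gaussian observations up to total variation $n^{-\omega(1)}$.
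\end{remark*}

\section{Thresholds of specific observation models}\label{sec:cons}

In this section $r,\mu,\kappa,\sigma$ are fixed. We say that a scheme \emph{has threshold $N_0$} if two statements hold. With $\tilde O(N_0)$ samples, a polynomial-time algorithm reaches any fixed mean squared error over $[n]^k$, with high probability, for every regular tensor. With $n^{-\epsilon}N_0$ samples and under Conjecture~\ref{conj}, every polynomial-time estimator has mean squared error at least $1-o(1)$ on the hard instance, with high probability. The proofs are in Appendix~\ref{app:cons}.

\subsection{Independent entries with non-uniform marginals}

Let $p_1\ge\dots\ge p_n$ be a probability vector. Call it \emph{graded} if, for a constant $a$, we have $p_n\ge1/(n\log^an)$ and $[n]$ splits into at most $\log^an$ intervals of length at least $\log^2n$, on each of which $p$ varies by a factor at most $\log^an$. These intervals are the strata. Put
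\[
 \tau_t=\Big(\sum_{i>t}p_i^2\Big)^{1/2},\qquad Q_t=\sum_{i\le t}p_i+\tau_t .
\]

\begin{corollary}[Product laws]\label{cor:prod}
For graded $p$, independent sampling of entries from $p^{\otimes k}$ has threshold
\begin{equation}\label{eq:Np}
 N_p=\max_{0\le t\le n/2}\ \frac1{Q_t^{\,k-2}\,\tau_t^2}.
\end{equation}
For $p_i\propto i^{-\alpha}$ with $0\le\alpha\le1$, the threshold is $n^{\max\{1,\,\min\{k/2,\,k(1-\alpha)\}\}}$.
\end{corollary}

A sample from a graded law can be thinned to a uniform sample at polylogarithmic cost, so $\tilde O(n)$ entries always suffice statistically. For Zipf marginals the gap therefore keeps its full size up to $\alpha=1/2$, then shrinks, and vanishes at $\alpha=1-1/k$. For $k=3$ and $\alpha\ge2/3$, passively collected independent entries match the nearly linear sample size of wedge sampling. The exponent $k(1-\alpha)$ is known in another role: it is where small unsatisfiable subformulas appear in scale-free random $k$-SAT \cite{ABL}.

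\subsection{Trading designed entries for uniform entries}

\begin{corollary}[Exchange rate]\label{cor:ex}
Let $\log^2n\le b\le n/2$ and $m_*=n\min\{\sqrt n,\,n/b\}^{k-2}$.
\begin{enumerate}
\item A non-adaptive random design of $\tilde O(b)$ entries, together with $\tilde O(m_*)$ uniform entries, suffices to complete any incoherent, well-conditioned tensor of fixed rank to any fixed accuracy in polynomial time.
\item Assume Conjecture~\ref{conj} and $b\le n^{1-\epsilon}$. Suppose a polynomial-time algorithm queries $b$ entries of its choice, possibly adaptively, and then receives $n^{-\epsilon}m_*$ uniform entries. On the hard instance its mean squared error is at least $1-o(1)$ with high probability.
\end{enumerate}
\end{corollary}

For $k=3$ and $b\ge\sqrt n$, the product of the two budgets must be about $n^2$. The design in part 1 places all its wedges in one random subtensor of side $b$. The next result shows that wedges spread over the whole tensor give no such trade-off.

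\subsection{Homogeneous motifs}

Let each mode be a single stratum. For $I\subseteq[k]$, let $|\partial w|_I$ count the slots of $\partial w$ in the modes $I$.

\begin{corollary}[Motifs]\label{cor:motif}
For a fixed family of motifs with equal weights, put
\[
 h_*=\max_{\emptyset\ne I\subseteq[k]}\ \min\{|\partial w|_I:\ |\partial w|_I>0\}.
\]
The threshold is $n^{h_*/2}$. If some motif has more than two cells, the upper bound is asserted for sign tensors. Moreover, under Conjecture~\ref{conj}, completion remains hard given both $n^{1-\epsilon}$ uniformly random wedges in each mode and $n^{k/2-\epsilon}$ uniform entries.
\end{corollary}

Suppose the family is invariant under permutations of the modes. Then a shortest word can be moved to meet any $I$, so $h_*$ is the least minimum distance of the binary codes spanned by the cells of the motifs. Pairs that share $j<k$ modes give $h_*=\min\{k,2(k-j)\}$. Wedges in only $a\ge1$ of the modes give $h_*=\max\{2,k-a\}$.

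\begin{remark*}[scope]
We do not determine the threshold for general rank when motifs have three or more cells. We also leave open models with polynomially many strata, and designed entries that are chosen after the uniform sample has been seen. Our upper bounds concern Frobenius error and not exact recovery.
\end{remark*}

\begin{thebibliography}{99}\small
\bibitem{ABL} C. Ans\'otegui, M. L. Bonet and J. Levy. Scale-free random SAT instances. \emph{Algorithms}, 2022.
\bibitem{BM} B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. \emph{COLT}, 2016.
\bibitem{BH} G. Bresler and A. Harbuzova. Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016, 2026.
\bibitem{FPV} V. Feldman, W. Perkins and S. Vempala. On the complexity of random satisfiability problems with planted solutions. \emph{SIAM J. Comput.}, 2018.
\bibitem{GPY} N. Ghadermarzy, Y. Plan and \"O. Yilmaz. Near-optimal sample complexity for convex tensor completion. \emph{Inf. Inference}, 2019.
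\bibitem{JLTV} S. Janson, T. {\L}uczak, T. Turova and T. Vallier. Bootstrap percolation on the random graph $G_{n,p}$. \emph{Ann. Appl. Probab.}, 2012.
\bibitem{KC} D. Kim and H. W. Chung. Binary classification with XOR queries: fundamental limits and an efficient algorithm. \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem{KS} A. Krishnamurthy and A. Singh. Low-rank matrix and tensor completion via adaptive sampling. \emph{NeurIPS}, 2013.
\bibitem{LN} J. Li and M. K. Ng. Tensor completion using subspace information. arXiv:2609.24501, 2026.
\bibitem{LMSS} M. Luby, M. Mitzenmacher, A. Shokrollahi and D. Spielman. Efficient erasure correcting codes. \emph{IEEE Trans. Inf. Theory}, 2001.
\bibitem{LMSZ} H. Luo, A. Ma, L. Stephan and Y. Zhu. Wedge sampling: efficient tensor completion with nearly-linear sample complexity. arXiv:2602.05869, 2026.
\bibitem{MR} A. Montanari and E. Richard. A statistical model for tensor PCA. \emph{NeurIPS}, 2014.
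\bibitem{MS} A. Montanari and N. Sun. Spectral algorithms for tensor completion. \emph{Comm. Pure Appl. Math.}, 2018.
\bibitem{TroppH} J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. \emph{Adv. Adapt. Data Anal.}, 2011.
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{XYZ} D. Xia, M. Yuan and C.-H. Zhang. Statistically optimal and computationally efficient low rank tensor completion from noisy entries. \emph{Ann. Statist.}, 2021.
\bibitem{YX} C. L. Yu and X. Xi. Tensor completion with nearly linear samples given weak side information. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 2022.
\bibitem{Zhang} A. Zhang. Cross: efficient low-rank tensor completion. \emph{Ann. Statist.}, 2019.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:up}}\label{app:up}

In this appendix, constants in $\lesssim$ and $O(\cdot)$ depend only on $k$ and $s$.

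\subsection{Words as well-conditioned tensors}

For a stratum $c$ of mode $j$, put $f_c=\Sigma_c^{-1/2}\phi_j$ on $V_c$. Let $F_c$ be the $r\times n_c$ matrix with columns $f_c(i)/\sqrt{n_c}$, so that $F_cF_c^\top=I$. For a word $w=(H,E)$, put $y_w=\prod_{e\in E}y_e$.

\begin{lemma}\label{lem:word}
Under the hypotheses of Theorem~\ref{thm:up}, the following hold with $B=(2\mu r\kappa)^{C_0}$ for some $C_0=C_0(k,s)\ge1$. We have $\|f_c\|_\infty\le B$, $|y_e|\le B\sigma$ and $|y_w|\le B\sigma^s$. Moreover,
\[
 \E\big[y_w\mid(i_v)_{v\in\partial w}\big]=\Big\langle\cG_w,\bigotimes_{v\in\partial w}f_v(i_v)\Big\rangle,
\]
where the $r$ singular values of each unfolding of $\cG_w$ lie in $[1/B,B]$.
\end{lemma}

\begin{proof}
The three bounds follow from $\|\cG\|_F\le\sqrt r$ and Definition~\ref{def:reg}. Passing from $\phi$ to $f$ multiplies each slot of the core by some $\Sigma_c^{1/2}$, which changes singular values by a constant factor. So we may compute the core in the $\phi$ coordinates. For sign tensors the core is $1$, since shared signs cancel in pairs. For $|E|=1$ it is $\cG$.

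Let $E$ consist of two cells that share their slots in the modes $J\subsetneq[k]$, with strata $c_j$ for $j\in J$. Let $G_J$ be the matricization of $\cG$ whose columns are indexed by the modes in $J$. Averaging over the shared indices gives the core
\[
 \Gamma=G_J\Big(\bigotimes_{j\in J}\Sigma_{c_j}\Big)G_J^\top\succeq0,\qquad \|\Gamma\|_F\le\tr\Gamma\le2^kr .
\]
Take $j\notin J$ and a unit vector $z\in\R^r$. Let $Z$ be the isometry that inserts $z$ in mode $j$. Contracting either mode-$j$ slot of $\Gamma$ with $z$ gives $Z^\top\Gamma$ or its transpose, and
\[
 \|Z^\top\Gamma\|_F\ge\|Z^\top\Gamma Z\|_F\ge r^{-k/2}\tr(Z^\top\Gamma Z)\ge r^{-k/2}2^{-k}\|Z^\top G_J\|_F^2\ge r^{-k/2}2^{-k}\kappa^{-2}.\qedhere
\]
\end{proof}

\subsection{Concentration of a Gram matrix}

We use the matrix Bernstein inequality \cite{Tropp} in the following form. Let $S_1,\dots,S_m$ be independent copies of a $d_1\times d_2$ matrix $S$ with $\|S\|\le R$, and let $V=m\max\{\|\E SS^\top\|,\|\E S^\top S\|\}$. Then $\|\sum_t(S_t-\E S)\|\lesssim\sqrt{V\ell}+R\ell$ except with probability $(d_1+d_2)e^{-\ell}$.

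\begin{lemma}\label{lem:gram}
Let $(a,b)$ be uniform on $[n_1]\times[n_2]$, where $n_1\le n_2$. Let $W$ be a random $D_1\times D_2$ matrix with
\[
 \|W\|_F\le\beta,\qquad\E[\|W\|_F^2\mid a,b]\le\beta,\qquad\|\E[W\mid a,b]\|_F\le A,
\]
where $A\ge1$. Let $X$ be the average of $m$ independent copies of $\sqrt{n_1n_2}\,(e_ae_b^\top)\otimes W$. Let $X'$ be an independent copy of $X$, and put $M=\E X$. Write $X_b$ for the $b$th block of $D_2$ columns. Put $\nu=\ell\beta/m$ and assume $\eta:=\nu\sqrt{n_1n_2}\le1$. Let $Z$ be a fixed matrix with $n_2D_2$ columns and at most $n_1D_1$ rows. Then, except with probability $O(n_2(n_1D_1+n_2D_2))e^{-\ell}$,
\begin{gather}
 \|X-M\|\lesssim\sqrt{n_2\nu},\qquad\max_b\|X_b-M_b\|\lesssim\sqrt{n_1\nu}+\eta,\label{eq:g1}\\
 \|Z(X-M)^\top\|\lesssim\sqrt{D_1\eta}\,\|Z\|,\label{eq:g2}\\
 \|XX'^\top-MM^\top\|\lesssim A\sqrt{D_1\eta}.\label{eq:g3}
\end{gather}
\end{lemma}

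\begin{proof}
Note that $n_1\nu\le\eta\le1$, and hence $\eta\le\sqrt{n_2\nu}$. For $X$ we have $R\ell\le\eta$ and $V\le n_2\beta/m$. For $X_b$ we have $R\ell\le\eta$ and $V\le n_1\beta/m$. This proves \eqref{eq:g1}.

The summands of $ZX^\top$ are $S=m^{-1}\sqrt{n_1n_2}\,Z_bW^\top(e_a^\top\otimes I)$. They satisfy $R\ell\le\eta\max_b\|Z_b\|$ and
\[
 m\,\E SS^\top\preceq\frac{n_1\beta}m\sum_bZ_bZ_b^\top=\frac{n_1\beta}mZZ^\top .
\]
The matrix $m\,\E S^\top S$ is block diagonal. Each block has norm at most $(\beta/m)\sum_b\|Z_b\|^2\le(\beta/m)\|Z\|_F^2\le(\beta/m)\,n_1D_1\|Z\|^2$. Therefore
\begin{equation}\label{eq:g4}
 \|Z(X-M)^\top\|\lesssim\sqrt{D_1n_1\nu}\,\|Z\|+\eta\max_b\|Z_b\|,
\end{equation}
which implies \eqref{eq:g2}.

Finally, write $XX'^\top-MM^\top=(X-M)M^\top+X(X'-M)^\top$. Since $\|M\|\le\|M\|_F\le A$, the first term is controlled by \eqref{eq:g2} with $Z=M$. For the second, condition on $X$ and apply \eqref{eq:g4} to $X'$ with $Z=X$. By \eqref{eq:g1}, the result is at most a constant times
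\[
 \sqrt{D_1n_1\nu}\,(A+\sqrt{n_2\nu})+\eta\,(A+\sqrt{n_1\nu}+\eta)\lesssim A\sqrt{D_1\eta}.\qedhere
\]
\end{proof}

\subsection{One iteration}

Fix $\zeta\in(0,1/2]$, to be chosen below. Call $g:V_c\to\R^r$ a \emph{sketch of level $q$} if, for some orthogonal matrix $O$, the function $\Delta=g-Of_c$ satisfies
\begin{equation}\label{eq:sketch}
 \|\E\,\Delta f_c^\top\|\le\zeta,\qquad\E\|\Delta\|^2\le\zeta^2/q,\qquad\|g\|_\infty\le3B/q .
\end{equation}
For such $g$, the singular values of $\E\,gf_c^\top$ lie in $[1/2,3/2]$, and $\E\|g\|^2\le(3B)^2/q$. Put
\[
 \ell=C_1\log(nL),\qquad\eta_0=\zeta^2B^{-C_1},\qquad\beta_0=B^2(3B)^{2ks}\sigma^{2s},
\]
where $C_1=C_1(k,s)$ is sufficiently large.

\begin{lemma}\label{lem:step}
Assume $\Lambda\ge16\,\nit\,\ell\beta_0/\eta_0$. Suppose that, before an iteration, $g_c$ is a sketch of level $q_c$ for every non-blank $c$. If the two batches are independent of the past, the same holds after the iteration, except with probability $n^{O(1)}e^{-\ell}$.
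\end{lemma}

\begin{proof}
Let $(w,v)$ be the pair chosen at the start of the iteration. Since $n_vq_v\ge1$, the loop condition gives $N\pi_w\ge\Lambda$, so $m\ge N\pi_w/(8\nit)$. Using the loop condition again,
\begin{equation}\label{eq:trig}
 m\prod_{u\in\partial w\setminus\{v\}}q_u\ge\frac{2\ell\beta_0}{\eta_0}\,n_vq_v .
\end{equation}
Let $Q=\prod_{u\in\partial w\setminus U}q_u$ and $\beta=\beta_0/Q$. Distinct slots have independent indices, even within one stratum. Hence $\|W\|\le\beta$ and $\E[\|W\|^2\mid(i_u)_{u\in U}]\le\beta$.

Let $\tilde\cG$ be $\cG_w$ multiplied by $\E\,g_uf_u^\top$ in each slot $u\notin U$. By Lemma~\ref{lem:word}, $\E[W\mid(i_u)_{u\in U}]$ is the contraction of $\tilde\cG$ with the vectors $f_u(i_u)$, $u\in U$. So there is $A=B^{O(1)}$ such that this mean has norm at most $A$ and the singular values of all unfoldings of $\tilde\cG$ lie in $[1/A,A]$. The dimension of $W$ is also $B^{O(1)}$. Write $G$ for the unfolding of $\tilde\cG$ at the slot being updated.

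\emph{Spectral step.} Every $u\in U\setminus\{v\}$ has $q_u=n_u^{-1/2}$, and $n_vq_v\ge\sqrt{n_v}$. So \eqref{eq:trig} gives
\[
 mQ\ge(\ell\beta_0/\eta_0)\prod_{u\in U}\sqrt{n_u}.
\]
Now let $v$ be the slot of $U$ with the smallest stratum. Apply Lemma~\ref{lem:gram} with $n_1=n_v$, $n_2=\prod_{u\in U\setminus\{v\}}n_u$ and $D_1=1$. Then $n_1\le n_2$ and $\eta\le\eta_0$. Since $F_uF_u^\top=I$, we have $MM^\top=F_v^\top GG^\top F_v$, which has rank $r$ and nonzero eigenvalues at least $A^{-2}$. By \eqref{eq:g3} and the Davis--Kahan inequality, some orthogonal $O$ satisfies
\[
 \|\hat F-OF_v\|_F\lesssim\sqrt r\,A^3\sqrt{\eta_0}.
\]
For large $C_1$ the left side is therefore at most $\zeta$. The ball of radius $B$ contains each $Of_v(i)$, so projecting onto it does not increase the error. Thus $\E\|\Delta\|^2\le\zeta^2$. Because $\|F_v\|=1$, this also gives $\|\E\,\Delta f_v^\top\|\le\zeta$. So $g_v$ is a sketch of level $1$.

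\emph{Propagation step.} Let $q'=\min\{1,2q_v\}$. Apply Lemma~\ref{lem:gram} with $n_1=1$, $n_2=n_v$, $D_2=1$ and $Z=F_v$. Here $D_1=r^{|\partial w|-1}\ge r$. By \eqref{eq:trig} and $q'\ge n_v^{-1/2}$,
\[
 n_v\nu\le\eta_0/q',\qquad\eta=\nu\sqrt{n_v}\le\eta_0 .
\]
We have $M=G^\top F_v$ and $MM^\top=G^\top G$. By \eqref{eq:g3}, $\|\hat\Gamma-G^\top G\|\le B^{O(1)}\sqrt{\eta_0}$. Weyl's inequality then gives $\|\Theta\|\le2A$. Since $\Theta\hat\Gamma\Theta^\top=I$, the square matrix $P=\Theta G^\top$ satisfies $\|PP^\top-I\|\le B^{O(1)}\sqrt{\eta_0}$. Its orthogonal polar factor $O$ obeys the same bound on $\|P-O\|$. The matrix with columns $\Delta(i)/\sqrt{n_v}$ is
\[
 \Theta X-OF_v=(P-O)F_v+\Theta(X-M).
\]
Using \eqref{eq:g2} and then the two parts of \eqref{eq:g1}, we obtain
\begin{align*}
 \|\E\,\Delta f_v^\top\|&\le B^{O(1)}\sqrt{\eta_0},\\
 (\E\|\Delta\|^2)^{1/2}&\le B^{O(1)}(\sqrt{\eta_0}+\sqrt{n_v\nu})\le B^{O(1)}\sqrt{\eta_0/q'},\\
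 \|\Delta\|_\infty&\le B^{O(1)}(\sqrt{\eta_0}+\sqrt{n_v\nu}+n_v\nu)\le B^{O(1)}\sqrt{\eta_0}/q' .
\end{align*}
These exponents do not depend on $C_1$. For large $C_1$, \eqref{eq:sketch} therefore holds at level $q'$.
\end{proof}

\subsection{Completion of the proof}

Take $\zeta=\varepsilon B^{-C_2}$ with $C_2=C_2(k,s)$ large. The hypothesis of Lemma~\ref{lem:step} holds when $C$ is large. The sequence of profiles and words does not depend on the data. A motif that is used has $N\pi_H\ge\Lambda$, and at most $2\nit m\le N\pi_H/2$ of its observations are needed. That many are available except with probability $e^{-\Lambda/8}$. We may therefore analyze the algorithm with an unlimited supply of independent observations. By Lemma~\ref{lem:step} and a union bound, all sketches are valid at termination, except with probability $n^{-10}/2$ in total.

At termination $\Phi(q)>N/\Lambda\ge N_*(\bc)$. By \eqref{eq:Nstar}, every stratum $c_j$ of $\bc$ is closed, so it carries a sketch of level $1$. Let $\hat F_j$ have columns $g_{c_j}(i)/\sqrt{n_{c_j}}$. Then $\|\hat F_j\|\le3/2$ and $\|\hat F_j^\top\hat F_j-F_{c_j}^\top F_{c_j}\|\le3\zeta$.

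Measure tensors on $\bc$ in root mean square norm. In this norm $T$ has size at most $2^{k/2}\sqrt r$. It is fixed by $\bigotimes_jF_{c_j}^\top F_{c_j}$, while the conditional mean of $\hat T$ given the sketches is $(\bigotimes_j\hat F_j^\top\hat F_j)T$. So the bias is $O(\sqrt r\,\zeta)$, which is at most $\varepsilon/2$. Each term in the average $\hat\cG$ has norm at most $B\sigma(3B)^k$. By Bernstein's inequality, the fluctuation of $\hat T$ is at most $\sigma B^{O(1)}\sqrt{\ell/\Lambda}\le\varepsilon/2$, except with probability $n^{-10}/2$. \qed

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

\subsection{Equations of all even lengths}

A \emph{$t$-equation} is a uniform tuple $a\in[d]^t$ with a label in $\{\pm1\}$. In the planted case the label has mean $\chi^a/4$. In the null case it is a fair sign, unless every element occurs in $a$ an even number of times, in which case it has mean $1/4$. The next lemma is an instance of equation resolution \cite{BH}. We include the proof.

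\begin{lemma}\label{lem:supply}
Fix $K\ge4$. Take an instance of Conjecture~\ref{conj} with $2d$ variables, arity $K$ and $\gamma=1/8$. Up to total variation $o(1)$, one can produce from it in polynomial time $\lfloor d^{(t-1)/2}\rfloor$ $t$-equations for every even $t$ with $2\le t\le K$, all independent given $\chi$.
\end{lemma}

\begin{proof}
Keep a Poisson number of the equations, with mean half the available number, and order each set at random. For $1\le h\le K/2$, consider the equations whose first $K-h$ variables exceed $d$ and whose last $h$ variables lie in $[d]$. Group them by their first $K-h$ variables. There are $\Theta(d^{K-h})$ groups, with independent Poisson sizes of mean $\Theta(d^{h-K/2-1/8})=o(1)$. With high probability, $\Theta(d^{h-1/4})$ groups contain exactly two equations with disjoint suffixes. Each such group gives a uniform $2h$-subset $S\subseteq[d]$, the union of the suffixes. The product of the two labels has mean $\chi^S/4$ in the planted case and is fair in the null case. Different groups, including those for different $h$, are independent given $\chi$.

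To make a $t$-equation, draw $a\in[d]^t$ uniformly. Let $S(a)$ be the set of elements that occur an odd number of times, and write $|S(a)|=2h$. If $h=0$, draw a label of mean $1/4$. Otherwise take an unused labeled $2h$-subset $S$, apply to $a$ a uniform permutation of $[d]$ that maps $S(a)$ onto $S$, and use the label of $S$. This permutation is uniform and independent of $a$, so the new tuple is uniform. A tuple with $|S(a)|=2h$ has at most $h+t/2$ distinct elements, so this case has probability $O(d^{h-t/2})$. The expected demand for $2h$-subsets is thus $O(d^{h-1/2})$. By Markov's inequality the supply suffices with probability $1-o(1)$.
\end{proof}

\subsection{The reduction}

Suppose that, for some $\rho>0$ and infinitely many $n$, an estimator has error at most $1-\rho$ on $\cB$ with probability at least $\rho$. We build a distinguisher that has the model, $q$ and $\cB$ hardwired. Write $x_i\in\{\pm1\}$ for the sign of index $i$, where indices of different modes are distinct. The hypothesis $N\le n^{-\epsilon}\Phi(q)$ says that
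\begin{equation}\label{eq:stuck}
 N\pi_w\prod_{u\in\partial w\setminus\{v\}}q_u\le n^{-\epsilon}n_vq_v\qquad\text{whenever }v\in\partial w\text{ and }q_v<1 .
\end{equation}

\paragraph{Step 1. From motifs to single parities.}
Put $\delta=1/(8s)$ and $z_e=\delta y_e\in\{\pm1\}$. Write $z^E=\prod_{e\in E}z_e$ and $x^{\partial E}=\prod_{v\in\partial E}x_{i_v}$. Given the indices, the labels of one observation of $H$ have law
\[
 2^{-|H|}\prod_{e\in H}\Big(1+\delta z_e\prod_{v\in e}x_{i_v}\Big)=2^{-|H|}\Big(1+\sum_{\emptyset\ne E\subseteq H}\delta^{|E|}z^Ex^{\partial E}\Big).
\]
Since $\sum_{E\neq\emptyset}\delta^{|E|}\le e^{1/8}-1<1/4$, this law is the following mixture. With probability $4\delta^{|E|}$ choose $E$, draw a sign of mean $x^{\partial E}/4$, and let $z$ be uniform subject to $z^E$ being that sign. With the remaining probability let $z$ be uniform.

The indices outside $\partial E$ can be drawn without knowing $x$, and so can the sign when $\partial E=\emptyset$. By Poisson splitting, it suffices to generate the following, independently for each word $w$: a Poisson process of uniform tuples $(i_v)_{v\in\partial w}$ with a prescribed total intensity $\lambda_w\le N\pi_w$, each point carrying a label of mean $x^{\partial w}/4$.

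\paragraph{Step 2. The revealed set.}
We generate some of the points, without labels, by the sequential exposure used for bootstrap percolation \cite{JLTV}. Start with $R$ equal to the union of the closed strata, and repeat the following.
\begin{itemize}
\item Examine every tuple, not examined before, in which at most one slot holds an index outside $R$, and generate its Poisson count. A point that has such an index \emph{nominates} it.
\item If some nominated index is not in $R$, add one such index to $R$. Otherwise stop.
\end{itemize}
Abort if an addition would make $|R\cap V_c|>n^{-\epsilon/2}q_cn_c$ for an open $c$.

At all times $|R\cap V_c|\le q_cn_c$ for every $c$. Fix an open $c$. An examined tuple that could nominate an index at slot $v$ has all its other indices in the final set $R$. So the total intensity of the examined tuples that could nominate an index of $V_c$ is always at most
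\[
 \sum_w\ \sum_{v\in\partial w:\,c(v)=c}\lambda_w\prod_{u\in\partial w\setminus\{v\}}q_u\le ks2^sL\,n^{-\epsilon}q_cn_c,
\]
by \eqref{eq:stuck}. The count at a tuple is independent of the history before the tuple is examined. Hence the same quantity bounds the expected number of nominations in $V_c$. By Markov's inequality and a union bound, we abort with probability $O(L^2n^{-\epsilon/2})=o(1)$.

When the procedure stops, every generated point has all its indices in $R$. Given the history, the unexamined tuples still carry independent Poisson counts. These are exactly the tuples with at least two slots outside $R$. Sort them by the word $w$ and the set $U\subseteq\partial w$ of those slots. The points of class $(w,U)$ have independent uniform indices, in $V_u\setminus R$ for $u\in U$ and in $V_u\cap R$ otherwise. Their number is Poisson with mean $\lambda_{w,U}\le N\pi_w\prod_{u\in\partial w\setminus U}q_u$.

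All slots of $U$ lie in open strata. Take two of them, $v$ and $v'$, and multiply their inequalities \eqref{eq:stuck}. Cancelling $q_vq_{v'}$ and taking a square root gives
\[
 N\pi_w\prod_{u\in\partial w\setminus\{v,v'\}}q_u\le n^{-\epsilon}\sqrt{n_vn_{v'}} .
\]
Using $q_u\ge n_u^{-1/2}$ for the other slots of $U$, we conclude that
\begin{equation}\label{eq:sub}
 \lambda_{w,U}\le n^{-\epsilon}\prod_{u\in U}\sqrt{n_u}.
\end{equation}

\paragraph{Step 3. Embedding the secret.}
We group source variables into products, as in the usual order reduction for XOR \cite{BH}, but with a different group size in each stratum. Let $d=\lfloor n^{\epsilon/(ks+1)}\rfloor$. For open $c$ we have $|V_c\setminus R|\ge n_c/2\ge1$. Let $t_c$ be the largest even integer with $d^{t_c}\le|V_c\setminus R|$. Then $t_c$ is bounded by a constant and $n_c\le2d^{t_c+2}$. Also $t_c\ge2$ if $n_c\ge n^\epsilon$. Fix a map $\psi:V_c\setminus R\to[d]^{t_c}$ whose fibers differ in size by at most one. Draw independent fair signs $\alpha_i$ and define
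\[
 x_i=\alpha_i\quad(i\in R),\qquad x_i=\alpha_i\,\chi^{\psi(i)}\quad(i\notin R).
\]
In the planted case $x$ is uniform and independent of $\chi$ and of all positions. We know $x$ on $R$. So we can label the points of Step 2 and give the estimator the signs on the closed strata.

To generate a point of class $(w,U)$, put $t=\sum_{u\in U}t_u$. If $t=0$, all signs involved are known. Otherwise take a $t$-equation from Lemma~\ref{lem:supply}, with $K$ a large enough constant. Split its tuple into pieces $a_u\in[d]^{t_u}$, $u\in U$. Accept it with probability
\[
 \prod_{u\in U}\frac{|\psi^{-1}(a_u)|}{\lceil|V_u\setminus R|/d^{t_u}\rceil}\ge2^{-ks},
\]
and otherwise try again. Choose $i_u$ uniformly in $\psi^{-1}(a_u)$ for $u\in U$, and uniformly in $V_u\cap R$ for the other slots. Multiply the label by $\prod_{u\in\partial w}\alpha_{i_u}$. The indices have exactly the required law, and in the planted case the label has mean $x^{\partial w}/4$.

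By \eqref{eq:sub},
\[
 \lambda_{w,U}\le2^{ks}n^{-\epsilon}d^{\,t/2+ks}\le2^{ks}d^{\,t/2-1}.
\]
So for each $t$ the expected number of $t$-equations used is $O(Ld^{\,t/2-1})=o(d^{(t-1)/2})$. The supply suffices with probability $1-o(1)$.

\paragraph{Step 4. The test.}
The same method produces a uniform position $\bi\in\cB$ with a label of mean $T_\bi/4$. First draw the block and the set $U$ of modes whose index is outside $R$, with their correct probabilities. Then proceed as in Step 3, now allowing $|U|\le1$. We generate $n^{o(1)}$ such entries for the estimator, adding noise to lower the mean to $\delta T_\bi$ and rescaling. We generate $\lceil d^{1/4}\rceil$ more as a test set. This uses $O(d^{1/4})$ equations in expectation, which is within the supply for every $t\ge2$.

Run the estimator for its allotted time and clip $\hat T$ to $[-1,1]$, which can only reduce the error. Declare ``planted'' if the average over the test set of the label times $\hat T_\bi$ is at least $\rho/16$.

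In the planted case, the input of the estimator has the correct joint law with $T$, up to total variation $o(1)$. Since $T_\bi^2=1$, error at most $1-\rho$ implies $|\cB|^{-1}\sum_{\bi\in\cB}\hat T_\bi T_\bi\ge\rho/2$. The statistic then has conditional mean at least $\rho/8$. By Chebyshev's inequality we declare ``planted'' with probability at least $\rho-o(1)$.

In the null case, a test label is an independent fair sign unless $t=0$ or its tuple has no element of odd multiplicity. Each block of $\cB$ has an open stratum with $t_c\ge2$, and $R$ contains at most a fraction $n^{-\epsilon/2}$ of that stratum. So the two exceptions have probability at most $n^{-\epsilon/2}+O(1/d)$. The statistic has conditional mean $o(1)$, and we declare ``planted'' with probability $o(1)$.

The distinguisher has size $n^{O(1)}=d^{O(1)}$ and advantage at least $\rho-o(1)$ for infinitely many $d$. This contradicts Conjecture~\ref{conj}. \qed

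\section{Proofs for Section~\ref{sec:cons}}\label{app:cons}

Fixed and Poisson sample sizes are interchangeable here, at the cost of a constant factor in the budget. We may assume $\epsilon<1$.

\subsection{Proof of Corollary~\ref{cor:prod}}

In this proof $\lesssim$ and $\approx$ hide powers of $\log n$. Let $\rho_c$ be the minimum of $p$ on stratum $c$. Consider the model with one single-cell motif for each block, of weight $\prod_jn_{c_j}\rho_{c_j}$. By thinning, this model and sampling from $p^{\otimes k}$ simulate each other with a polylogarithmic loss in budget. For a profile $q$, let $P_j$ be the maximum of $n_c\rho_cq_c$ over the strata of mode $j$. Then
\begin{equation}\label{eq:prodPhi}
 \Phi(q)=\min_j\ \min_{c\text{ open in mode }j}\ \frac{q_c}{\rho_c\prod_{l\ne j}P_l}.
\end{equation}
Taking $t=\lfloor n/2\rfloor$ in \eqref{eq:Np} shows $N_p\ge n/2$, because $Q_t\le1$ and $\tau_t^2\le p_{t+1}\le2/n$.

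\emph{Upper bound.} Let $q$ have an open stratum. Let $P=\min_jP_j$ and $\vartheta=\Phi(q)P^{k-1}$. By \eqref{eq:prodPhi}, every open stratum has $\vartheta\rho_c\le q_c<1$. So every stratum has $q_c\ge\min\{1,\vartheta\rho_c\}$. The intervals with $\vartheta\rho_c\ge1$ form a prefix $[t]$. Sum over the strata of a mode that attains $P$, and use also $q_c\ge n_c^{-1/2}$. This gives
\[
 \sum_{i\le t}p_i\lesssim P,\qquad\vartheta\tau_t^2\lesssim P,\qquad\tau_t\lesssim P .
\]
If $t\le n/2$, then $\Phi(q)=\vartheta P^{1-k}\lesssim P^{2-k}\tau_t^{-2}\lesssim N_p$. If $t>n/2$, then $P\gtrsim1$, and an open stratum gives $\vartheta<1/p_n\lesssim n$. So again $\Phi(q)\lesssim N_p$. Hence $N_*(\bc)\lesssim N_p$ for every block.

Reserve half of the sample for denoising. With high probability, each block that covers at least a fraction $n^{-1/2}$ of $[n]^k$ receives at least $\lceil\Lambda\rceil$ uniform entries from it. Apply Theorem~\ref{thm:up} to these blocks. Estimate the others by zero; they cover a fraction $o(1)$, and the entries of $T$ are bounded.

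\emph{Lower bound.} Let $N\le n^{-\epsilon}N_p$, and let $t$ attain \eqref{eq:Np}. We have $\tau_t^2\ge np_n^2/2\gtrsim1/n$. If $Q_t\ge n^{-\epsilon/(2k)}$, it follows that $N=o(n)$. Then all but $o(n)$ signs of the first mode are independent of the data and of the other modes, so no estimator has error below $1-o(1)$.

Otherwise, in every mode set
\[
 q_c=\min\big\{1,\ \max\{n_c^{-1/2},\ \rho_cQ_t/\tau_t^2\}\big\}.
\]
If at least half of $V_c$ lies in $[t]$, then $n_c\rho_c\le2Q_t$. If not, then $n_c\rho_c^2\le2\tau_t^2$. In both cases $n_c\rho_cq_c\le2Q_t$. By \eqref{eq:prodPhi}, $\Phi(q)\ge2^{1-k}N_p$. A closed stratum has $n_c\le2Q_t/p_n\lesssim n^{1-\epsilon/(2k)}$. So the open strata of size at least $n^{\epsilon/2}$ contain all but $o(n)$ indices. Apply Theorem~\ref{thm:low} with $\epsilon/2$, taking for $\cB$ all blocks that have such a stratum.

\emph{Zipf marginals.} Here $p_i\approx n^{\alpha-1}i^{-\alpha}$. This vector is graded: use one initial interval of length about $\log^2n$, followed by dyadic intervals. For $\alpha\le1/2$ we have $\tau_t^2\approx1/n$ for all $t\le n/2$, and $\min_tQ_t\approx n^{-1/2}$. So $N_p\approx n^{k/2}$. For $\alpha\ge1/2$, with $t'=t+1$,
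\[
 \tau_t^2\approx n^{2\alpha-2}\,t'^{\,1-2\alpha},\qquad Q_t\approx(t'/n)^{1-\alpha},\qquad Q_t^{2-k}\tau_t^{-2}\approx t'\,(n/t')^{k(1-\alpha)}.
\]
The last expression is monotone in $t'$, so $N_p\approx\max\{n,n^{k(1-\alpha)}\}$. \qed

\subsection{Proof of Corollary~\ref{cor:ex}}

Split each mode into a \emph{seed} of size $b$ and its complement, the \emph{bulk}. Uniform entries with total weight $m$ are single-cell motifs of weight $m\prod_j(n_{c_j}/n)$. For such a motif, the ratio in \eqref{eq:Phi} at the slot of mode $j$ is
\begin{equation}\label{eq:exratio}
 \frac{n\,q_{c_j}}{m\prod_{l\ne j}(n_{c_l}q_{c_l}/n)}.
\end{equation}

\emph{Part 1.} Choose the seeds at random, so that \eqref{eq:rep} holds with high probability. Take $m=m_*$. For each mode add a wedge of weight $b$ whose cells differ in that mode and whose slots all lie in seeds. If some seed is open, its wedge gives $\Phi(q)\le1$. Suppose instead that all seeds are closed and some bulk is open. Let $j$ be the mode whose bulk has the smallest level. In \eqref{eq:exratio}, use the bulk in mode $j$ and in one other mode. In the remaining $k-2$ modes, use the stratum that maximizes $n_cq_c/n$. This maximum is at least $\max\{b/n,(2n)^{-1/2}\}$, so $\Phi(q)=O(1)$. Thus $N_*(\bc)=O(1)$ for all $2^k$ blocks. Theorem~\ref{thm:up} applies at polylogarithmic budget, with the denoising entries included in the design.

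\emph{Part 2.} Close the seeds, and give each bulk the level $\bar q=\max\{b/n,(n-b)^{-1/2}\}$. With $m=1$, \eqref{eq:exratio} gives $\Phi(q)\ge n\bar q^{\,2-k}=\Omega(m_*)$. By Theorem~\ref{thm:low}, the product of the bulks cannot be estimated from $n^{-\epsilon}m_*$ uniform entries, even given all signs on the seeds. This block covers a fraction $1-o(1)$ of the tensor.

An algorithm with $b$ queries can be simulated from this information. Map each new index that it queries to the next unused index of the seed in that mode, and answer using the known signs. After the last query, extend these maps to permutations of the modes, and relabel the uniform sample accordingly. The signs are independent and fair, and the uniform law is permutation invariant. So the simulation is exact. \qed

\subsection{Proof of Corollary~\ref{cor:motif}}

Take all weights equal to $1$. Let $q$ have the set of open modes $I\ne\emptyset$, and let $w$ minimize $h=|\partial w|_I$ subject to $h>0$. Choose the slot $v\in\partial w$ with the smallest $q_v$. Its ratio in \eqref{eq:Phi} is at most $nq_v^{2-h}\le n^{\max\{1,h/2\}}$. Taking $I=[k]$ in the definition shows $h_*\ge2$, so $N_*\le n^{h_*/2}$. Conversely, put $q=n^{-1/2}$ on a set $I$ that attains $h_*$, and $q=1$ elsewhere. Each ratio in \eqref{eq:Phi} then equals $n^{|\partial w|_I/2}$, so $N_*=n^{h_*/2}$. Theorems~\ref{thm:up} and~\ref{thm:low} give the threshold.

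For the last claim, give the uniform entries weight $n^{k/2-\epsilon}$ and each wedge weight $n^{1-\epsilon}$. The profile $q\equiv n^{-1/2}$ has $\Phi(q)=n^\epsilon$. Apply Theorem~\ref{thm:low} with $N=1$. \qed

\end{document}
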